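# Short Proofs of Corrected Learning Guarantees for Non-crossing Quantile Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2025) state two principal guarantees for non-crossing quantile (NQ) networks: a regret bound for distributional reinforcement learning (RL), which they call their main theorem, and an excess risk bound for regression. We show that neither holds exactly as printed, and we give one short proof of corrected versions of both. The proof uses two facts. For ordered outputs at equally spaced levels, the check loss is a least squares loss. Also, a single exponential moment controls the stochastic error for both independent and dependent data. The corrected regret bound allows rewards with only a $p$th moment, and it needs no stationarity, mixing rate or calibration condition.

## 1 Introduction

Quantile networks estimate a conditional distribution by fitting several of its quantiles at once. They are robust to heavy tails and are a standard tool of distributional RL (Dabney et al., 2018). Fitted quantiles may, however, come out in the wrong order. The NQ network of Shen et al. (2025), hereafter SDW, prevents this by modelling a mean and a sequence of positive gaps.

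SDW bound the excess risk of this estimator (their Theorem 2) and the regret of the policy obtained by iterating it (their Theorem 3). The proofs are long and use a different concentration argument for each result. Here we derive both results from three lemmas. Our contributions are the following.

**(a)** We prove the three-term regret bound of SDW with corrected prefactors and an explicit condition on dependence (Theorem 2). Their calibration assumption is not needed.

**(b)** We prove their excess risk bound under calibration, with smaller factors in the number of quantiles and the output bound. We also give a version without calibration (Theorem 1).

**(c)** We show that the printed statements cannot be proved verbatim (Propositions 1 and 2). Section 5.3 says which changes to the regret bound are forced and where our result may be weaker than necessary.

Our only inputs about networks are two published results on ordinary ReLU networks, which SDW also use (Appendix B). No lemma of SDW is used.

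*Table 1: A comparison of the two proofs.*

| Task | SDW | This paper |
|---|---|---|
| Stochastic error, independent data | Seven-step symmetrization | One exponential moment |
| Stochastic error, dependent data | Separate McDiarmid argument | The same lemma |
| From risk to action values | Calibration assumption | A telescoping identity |
| From quantiles to the mean | Smoothing, Euler–Maclaurin, truncation | Hölder's inequality |
| Error propagation | Two-sided operator products | One scalar recursion |
| Inverting the gap activation | Smoothness taken for granted | Explicit construction |

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 gives the three lemmas and the regression bound, Section 5 treats RL, and Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Related Guarantees and Proof Methods

Fast rates are usually proved by repeated symmetrization (Györfi et al., 2002), localization (Bartlett et al., 2005) or offset Rademacher averages (Liang et al., 2015; Duan et al., 2023). For the check loss they rest on a variance bound of the kind given by Steinwart and Christmann (2011). Padilla et al. (2022) obtain minimax rates for ReLU quantile networks.

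More recently, Huang et al. (2026) study non-crossing networks with bounded norms and uniformly positive gaps. Kuang et al. (2026) treat distributional policy evaluation with independent data. Haußmann et al. (2026) analyse ordinary fitted Q-iteration on adaptive data, using supermartingales over a data-independent net. Such a net is unavailable here because the weights are unbounded. We know of no other proof of a regret bound for fitted NQ iteration.

Our argument combines known ideas.

- Lhéritier and Bondoux (2022) show that, for ordered outputs at midpoint levels, the check loss and the squared Cramér distance have proportional gradients. Identity (4) below is the version for SDW's levels. We use it to remove calibration.
- Exponential moments under a Bernstein condition are standard (van Erven et al., 2015). So is conditioning on a doubled sample (Catoni, 2007; Grünwald et al., 2021), for which Futami and Fujisawa (2026) give a sequential version.
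- The rejection-sampling coupling is due to Haghtalab et al. (2021). Block et al. (2024) use it for least squares with dependent data, and theirs is the closest precedent for Lemma 1. They bound the in-sample error and compare norms separately, whereas we do both in one step.
- The propagation step follows Kakade and Langford (2002) and Chen and Jiang (2019).
- The logarithm network implements Briggs's digit-by-digit method, in the manner of bit extraction (Bartlett et al., 2019).
- The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009).

## 3 Methodology

### 3.1 Background and problem formulation

Let $\mathcal X=[0,1]^d\times\mathcal A$, where $\mathcal A$ is finite and is a singleton in regression. An observation $O$ takes values in a Borel space and determines a covariate $X\in\mathcal X$ and a response. We encode the response as the distribution function $H$ of a finitely supported law. In regression, $H(t)=1\{Y\le t\}$.

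Fix levels $0<\tau_1\le\dots\le\tau_K<1$. Put $F_x=\mathbb E[H\mid X=x]$ and $q_k(x)=\inf\{t:F_x(t)\ge\tau_k\}$. The check function $\rho_\tau(u)=u(\tau-1\{u<0\})$ satisfies
$$\int\{\rho_\tau(y-z')-\rho_\tau(y-z)\}\,dH(y)=\int_z^{z'}\{H(t)-\tau\}\,dt.\tag{1}$$
The loss of a vector $z\in\mathbb R^K$ is $\rho(z,H)=K^{-1}\sum_k\int\rho_{\tau_k}(y-z_k)\,dH(y)$. It is 1-Lipschitz in $\|z\|_\infty$. The conditional excess risk of $f$ is
$$e_f(x)=\mathbb E[\rho(f(x),H)-\rho(q(x),H)\mid X=x],$$
and the excess risk in regression is $\mathcal R(f)=\int e_f\,dP_X$.

### 3.2 Non-crossing quantile networks

Take a fully connected ReLU network with width $\mathcal W$, depth $\mathcal D$, $\mathcal S$ parameters and outputs $v,g_1,\dots,g_K$. Let $\sigma(t)=e^t$ for $t<0$ and $\sigma(t)=1+t$ for $t\ge0$. The NQ output has mean $v$ and gaps $f_j-f_{j-1}=\sigma(g_j)>0$:
$$f_k=v+\sum_{j=2}^K a_{kj}\,\sigma(g_j),\qquad a_{kj}=1\{j\le k\}-\frac{K+1-j}{K}.\tag{2}$$
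This is SDW's formula, in which $g_1$ cancels. Note that $|a_{kj}|\le1$ and $a_{1j}<0<a_{Kj}$.

Fix $\mathcal B\ge1$. Let $\mathcal F$ consist of all $f:\mathcal X\to[-\mathcal B,\mathcal B]^K$ such that each $f(\cdot,a)$ has the form (2). Every member of $\mathcal F$ is strictly ordered.

### 3.3 Training of NQ networks

The estimator $\hat f$ is any measurable choice in $\mathcal F$ that minimizes $N^{-1}\sum_{i=1}^N\rho(f(X_i),H_i)$ to within $\mathcal B/N$. Throughout, $N\ge\max\{3,K\}$. We write $C$ for universal constants and $C'$ for constants depending only on $\beta$ and $d$, where $\beta$ is the smoothness index introduced below.

**Assumption 1.**

(i) Given $O_1,\dots,O_{i-1}$ and $X_i$, the law of $O_i$ is a fixed kernel $P(\cdot\mid X_i)$.

(ii) Let $\mu_i$ be the law of $X_i$ given $O_{i-2},O_{i-4},\dots$. There are a probability measure $\nu$ and a number $L\ge1$ such that $\mu_i\le L\nu$ for all $i$.

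I.i.d. data satisfy this with $L=1$. An MDP trajectory whose initial and transition densities are at most $L_0$ satisfies it with $L=L_0|\mathcal A|$, under any adaptive policy. We condition on every second observation because $O_{i-1}$ already contains the state in $X_i$. Put
$$\bar\mu=\frac1N\sum_{i=1}^N\mu_i,\qquad h=\mathcal S\mathcal D\log(\mathcal S)\log(LN).$$

## 4 Learning Guarantees

### 4.1 Stochastic error

A *centered loss* has the form $\ell_f(O)=\rho(f(X),H)-\rho_0(O)$, where $\rho_0$ does not depend on $f$. Write $r_f(x)=\mathbb E[\ell_f(O)\mid X=x]$.

**Lemma 1 (Oracle inequality).** *Suppose that Assumption 1 holds and that, for all $f\in\mathcal F$,*
$$|\ell_f(O)|\le2\mathcal B\le\Lambda,\qquad \ell_f(O)^2\le\Lambda\,r_f(X).\tag{3}$$
*Then*
$$\mathbb E\int r_{\hat f}\,d\bar\mu\le4\inf_{f\in\mathcal F}\mathbb E\int r_f\,d\bar\mu+C\Lambda|\mathcal A|\frac hN.$$

For equally spaced levels, the non-crossing property gives (3) for every distribution of the response. For an ordered vector $z\in[-\mathcal B,\mathcal B]^K$, define
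$$G_z(t)=\frac{1/2+\#\{k:z_k\le t\}}{K+1},\qquad \kappa=\frac{K+1}{2K}\in[1/2,1].$$
Let $\|\cdot\|$ be the norm of $L^2[-\mathcal B,\mathcal B]$, and let $[y]_{\mathcal B}$ denote $y$ clipped to $[-\mathcal B,\mathcal B]$.

**Lemma 2 (Reduction to least squares).** *Let $\tau_k=k/(K+1)$ and $|q_k|\le\mathcal B$ for all $k$. For ordered $z\in[-\mathcal B,\mathcal B]^K$,*
$$\rho(z,H)=\kappa\|G_z-H\|^2+\text{a term not depending on }z.\tag{4}$$
*The centered loss $\ell_f=\kappa(\|G_{f(X)}-H\|^2-\|F_X-H\|^2)$ satisfies (3) with $\Lambda=8\mathcal B$. Moreover,*
$$0\le r_f-e_f\le\frac{\mathcal B}{4K^2},\qquad\Big|\frac1K\sum_kf_k(x)-\int[y]_{\mathcal B}\,dF_x(y)\Big|\le2\sqrt{\mathcal B\,r_f(x)}+\frac{\mathcal B}K.\tag{5}$$

### 4.2 Non-asymptotic error bounds

**Definition 1.** Let $\beta>0$ and $b=\lceil\beta\rceil$. A function on $[0,1]^d$ belongs to $\mathcal H^\beta(B)$ if its partial derivatives of orders $0,\dots,b-1$ are bounded by $B$, and those of order $b-1$ are $(\beta-b+1)$-Hölder with constant $B$.

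**Assumption 2.** Each $q_k(\cdot,a)$ belongs to $\mathcal H^\beta(\mathcal B)$.

From now on, $U$ and $V$ are positive integers such that
$$\mathcal W\ge38(K+1)b^2d^{\,b}U\lceil\log_28U\rceil,\qquad\mathcal D\ge24\,b^2V\lceil\log_28V\rceil,\tag{6}$$
and we put
$$\epsilon=18\,\mathcal B\,b^2d^{\,b-1+(\beta\vee1)/2}(UV)^{-2\beta/d}.$$
With logarithms rounded up, SDW's networks satisfy (6) when $d\ge2$. For $d=1$ we need the constant 24 where they have 21.

We call the network *narrow* if $U=1$, $V\le N$, and both inequalities in (6) are tight up to a factor $C'$. In that case $h\le C'K^2V^2(\log LN)^4$.

**Lemma 3 (Approximation error bound).** *Suppose that Assumption 2 holds and $|\mathcal A|=1$. For every probability measure $\mu$ on $[0,1]^d$ and every $\zeta>0$, some $f\in\mathcal F$ satisfies*
$$\mu\{x:\|f(x)-q(x)\|_\infty>5K\epsilon\}\le\zeta.$$

SDW approximate a truncation of $\sigma^{-1}(q_k-q_{k-1})$ as though it belonged to $\mathcal H^\beta(\mathcal B)$. This can fail when gaps are small, so our proof builds $\sigma^{-1}$ separately.

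**Assumption 3 (Local quadratic bound).** There are $c_0,\delta_0>0$ such that $\mathcal R(f)\le c_0K^{-1}\sum_k\mathbb E\{f_k(X)-q_k(X)\}^2$ for every measurable $f$ with $\max_k|f_k-q_k|\le\delta_0$.

**Assumption 4 (Calibration).** There are $c_1,\delta_1>0$ such that $|F_x(q_k(x)+t)-\tau_k|\ge c_1|t|$ for all $k$, all $|t|\le\delta_1$ and almost all $x$.

Assumptions 2 and 3 are hypotheses of SDW's Theorem 2. Assumption 4 is the usual form of their Assumption A1, which that theorem omits.

**Theorem 1 (Non-asymptotic upper bounds).** *Consider i.i.d. regression under Assumptions 2 and 3, and put $c_2=\max\{c_0,1/\delta_0\}$.*

*(i) If Assumption 4 holds, then with $\Lambda=(2/c_1)(1+2\mathcal B/\delta_1)$,*
$$\mathbb E\,\mathcal R(\hat f)\le100\,c_2K^2\epsilon^2+C\Lambda\frac{\mathcal S\mathcal D\log\mathcal S\log N}{N}.$$

*(ii) If instead $\tau_k=k/(K+1)$, the same bound holds with $\Lambda=8\mathcal B$ and an additional term $\mathcal B/K^2$.*

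Up to the constants in the assumptions, part (i) is SDW's bound with $\mathcal B$ in place of $K\mathcal B^3$ and without their term $e^{-2\mathcal B}$. Substituting the parameters gives their rate, with $(\log N)^5$ in place of $(\log N)^7$.

**Corollary 1.** *In case (i), a narrow network with $V=\lceil N^{d/(2d+4\beta)}\rceil$ and $\mathcal B=\log N$ satisfies*
$$\mathbb E\,\mathcal R(\hat f)=O\big(K^2(\log N)^5N^{-2\beta/(2\beta+d)}\big).$$
*The same holds in case (ii) if $K^4\ge N^{2\beta/(2\beta+d)}$. The implied constant depends only on $\beta$, $d$ and the constants in the assumptions.*

Some such additional condition is necessary.

**Proposition 1.** *Let $K=1$ and $\tau_1=1/2$. For every estimator there is a law with $X$ uniform, $Y$ independent of $X$, $|Y|\le2$ and density of $Y$ at most 1, such that $\mathbb E\,\mathcal R(\hat f)\ge1/(24\sqrt N)$.*

These laws satisfy Assumption 2 for every $\beta$ and every $\mathcal B\ge2$. By (1), they satisfy Assumption 3 with $c_0=1/2$ and any $\delta_0$. They therefore contradict SDW's Theorem 2 and Corollary 1 when $2\beta>d$. The error in that proof is to replace the training loss by its conditional mean given the covariates, which is invalid for a function fitted to the same responses.

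## 5 Applications to Reinforcement Learning

### 5.1 Fitted NQ iteration

Consider an MDP with state space $[0,1]^d$, action set $\mathcal A$, discount $\gamma\in[0,1)$ and a fixed initial law. Let $J(\pi)$ be the expected return, $Q^*$ the optimal action-value function and $\mathcal T$ the Bellman optimality operator. Take $\tau_k=k/(K+1)$.

SDW's Algorithm 1 starts from $Z^{(0)}\in\mathcal F$. Write $Q_m=K^{-1}\sum_kZ_k^{(m)}$, and let $\pi_m$ be greedy for $Q_m$. Iteration $m=1,\dots,M$ collects $N$ transitions $O_i=(S_i,A_i,R_i,S_i')$, with $X_i=(S_i,A_i)$. It sets $Z^{(m)}=\hat f$, where $H_i$ is the empirical distribution function of
$$R_i+\gamma Z_k^{(m-1)}\big(S_i',\pi_{m-1}(S_i')\big),\qquad k=1,\dots,K.$$

### 5.2 Theoretical results

**Assumption 5.** For some $p>1$, $(\mathbb E|R(s,a)|^p)^{1/p}\le C_{p,R}$ for all $(s,a)$.

**Assumption 6.** Conditionally on the earlier batches, each batch satisfies Assumptions 1 and 2, with a common $L$.

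The smoothness part says that the quantiles of each Bellman target are Hölder. This is what SDW's proof takes from their Assumption 5. Read literally, their assumption cannot hold for $\gamma>0$, since $\mathcal F$ contains arbitrarily steep functions.

Let $\bar\mu_m$ be the measure $\bar\mu$ of batch $m$. Let $\mathcal P_t$ be the set of laws of $(S_t,A_t)$ under time-dependent Markov policies. Define the concentration coefficients
$$\Gamma_{t,m}^2=\mathbb E\sup_{\lambda\in\mathcal P_t}\int\Big(\frac{d\lambda}{d\bar\mu_m}\Big)^2d\bar\mu_m,\qquad c_M=(1-\gamma)^2\sum_{t\ge0}\sum_{m=1}^M\gamma^{t+M-m}\,\Gamma_{t+M-m,\,m}.$$
The integral is taken to be infinite if the density does not exist. For i.i.d. batches, $\bar\mu_m$ is the sampling law, as in SDW.

**Theorem 2.** *Under Assumptions 5 and 6,*
$$\mathbb E[J(\pi^*)-J(\pi_M)]\le\frac{2c_M\,\mathcal E}{(1-\gamma)^2}+\frac{2\gamma^M}{1-\gamma}\|Q_0-Q^*\|_\infty,\tag{7}$$
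*where*
$$\mathcal E=9\sqrt{\mathcal BK\epsilon}+C\mathcal B\sqrt{\frac{|\mathcal A|h}N}+\frac{3\mathcal B}K+\frac{2C_{p,R}}{K^{(p-1)/p}}.$$
*In particular, take a narrow network with $V=\lceil N^{d/(2d+4\beta)}\rceil$, and let $\|Q_0\|_\infty\le C_{p,R}/(1-\gamma)$. Then*
$$\begin{aligned}\mathbb E[J(\pi^*)-J(\pi_M)]\le{}&\frac{C'\mathcal BK^5c_M}{(1-\gamma)^2}\,|\mathcal A|(\log LN)^4N^{-\frac{2\beta}{2\beta+d}}+\frac{4\gamma^MC_{p,R}}{(1-\gamma)^2}\\&+\frac{c_M}{(1-\gamma)^2}\Big(\frac{4C_{p,R}}{K^{(p-1)/p}}+\frac{10\,\mathcal B}K\Big).\end{aligned}\tag{8}$$

The three terms in (8) come from estimation, from stopping after $M$ iterations, and from using finitely many quantiles.

A natural output bound is $\mathcal B=(2K)^{1/p}C_{p,R}/(1-\gamma)$, because Markov's inequality then keeps all target quantiles in $[-\mathcal B,\mathcal B]$. With this choice, the last bracket in (8) is at most $24C_{p,R}/\{(1-\gamma)K^{(p-1)/p}\}$.

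### 5.3 Comparison with the printed bound

SDW define $c_M$ through marginal laws and state the bound
$$\frac{2c_M\gamma}{(1-\gamma)^2}|\mathcal A|(\log N)^4N^{-\frac{2\beta}{4\beta+d}}+\frac{8\gamma^{M+1}C_{p,R}}{(1-\gamma)^2}+\frac{C\,C_{p,R}}{(1-\gamma)K^{(p-1)/p}}.\tag{9}$$
No algorithm satisfies (9), even in expectation.

**Proposition 2.** *Consider MDPs with $\mathcal A=\{\pm1\}$, a uniform initial state, and rewards $a\theta(s)+\mathcal N(0,1)$ with $\theta\in\mathcal H^\beta(1)$. Suppose that actions are sampled uniformly. There is $c>0$, depending only on $\beta$ and $d$, such that every learning rule has worst-case expected regret at least*

*(a) $c(NM)^{-\beta/(2\beta+d)}$, if all states and next states are independent and uniform;*

*(b) $cM^{-\beta/d}$, if $S'=S$ and each batch is one trajectory from a fresh uniform state.*

In case (a), take $\gamma\in[0,1/2]$, $p=C_{p,R}=2$, $K=N$, $\mathcal B=\log N$ and $M=\lceil\log_2N\rceil$. Each target quantile is $a\theta(s)$ plus a constant of size at most $\gamma\mathcal B+\sqrt{2\log(K+1)}$, so Assumptions 5 and 6 hold for large $N$. The Gaussian noise gives calibration at the $K$ levels, and SDW's coefficient is $O(M)$. Thus (9) is $O((\log N)^5N^{-2\beta/(4\beta+d)})$, which is below the lower bound by a power of $N$.

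In case (b), take $\gamma=0$ and $M=1$. All marginals are uniform, yet the regret does not vanish as $N$ and $K$ grow.

Two changes to (9) are therefore **forced**. Its first term needs a power of $K$, and dependent data need a condition that goes beyond marginal laws.

In the following respects Theorem 2 is **weaker** than the printed claim, and we have not shown this to be necessary.

- The prefactor $\mathcal BK^5$ and Assumption 1(ii) may not be the best possible repairs.
- The last term of (8) contains $\mathcal B/K$ and carries the factor $c_M/(1-\gamma)^2$. SDW's own propagation lemma produces a factor of this kind, which is missing from (9).
- The second term has $4\gamma^M$ in place of $8\gamma^{M+1}$, which is larger when $\gamma<1/2$. We also make explicit the bound on $Q_0$ that their proof uses.
- We use a shallower network. With their choice $V\approx N^{d/(d+4\beta)}$, display (11) below recovers their exponent when $d\le2\beta$.

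On the other hand, (8) needs no calibration and has a larger exponent of $N$. That exponent is paid for by the power of $K$ and should not be read as a minimax rate.

## 6 Conclusion

Ordering the outputs of a quantile network turns the check loss into a squared loss. This supplies both the variance bound needed for fast rates and the link between risk and action values. Together with one exponential moment, it gives corrected forms of both guarantees of SDW. The best dependence on $K$ in Theorem 2 is left open.

## References

Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

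Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.

Dabney, W., Rowland, M., Bellemare, M. and Munos, R. (2018). Distributional reinforcement learning with quantile regression. *AAAI*.

Duan, C., Jiao, Y., Kang, L., Lu, X. and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. *ICML*.

Futami, F. and Fujisawa, M. (2026). Information-theoretic generalization bounds for sequential decision making. arXiv:2605.12190.

Grünwald, P., Steinke, T. and Zakynthinou, L. (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes. arXiv:2106.09683.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

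Haußmann, M., Çelikok, M. M. and Kandemir, M. (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

Huang, S., Qu, Z., Hua, Z., Shen, G., Tang, R. and Zhu, H. (2026). Non-crossing deep quantile regression for distributional survival prediction. arXiv:2608.16864.

Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: non-asymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kuang, Q., Wang, C., Jiao, Y. and Zhou, F. (2026). Distributional off-policy evaluation with deep quantile process regression. arXiv:2604.18143.

Lhéritier, A. and Bondoux, N. (2022). A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*.

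Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Padilla, O. H. M., Tansey, W. and Chen, Y. (2022). Quantile regression with ReLU networks: estimators and minimax rates. *JMLR* 23.

Shen, G., Dai, R., Wu, G., Luo, S., Shi, C. and Zhu, H. (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* 17.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *JMLR* 16.

# Appendix

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

Let $\mathcal I$ be the odd or the even indices in $\{1,\dots,N\}$. It suffices to prove
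$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\in\mathcal I}\Big\{\frac14\int r_f\,d\mu_i-\ell_f(O_i)\Big\}\le C\Lambda|\mathcal A|h.\tag{10}$$
Indeed, add the two inequalities at $\hat f$, and use that every fixed $f$ satisfies $\mathbb E\sum_i\ell_{\hat f}(O_i)\le N\,\mathbb E\int r_f\,d\bar\mu+\mathcal B$.

*Step 1: pairs.* We generate $(O_i)_{i\in\mathcal I}$ as follows. Draw an i.i.d. array $(W_{ij},T_{ij})_{i\in\mathcal I,\,j\ge1}$ from $\nu\otimes\mathrm{Unif}[0,L]$. At time $i$, accept $W_{ij}$ if $T_{ij}\le(d\mu_i/d\nu)(W_{ij})$. Toss a fair coin to label the first two accepted points $X_i$ and $X_i'$. Then draw $O_i$ afresh from $P(\cdot\mid X_i)$. For i.i.d. data every point is accepted.

Given the earlier observations, $X_i$ and $X_i'$ are independent with law $\mu_i$, and $X_i'$ is never used again. So the observations have the correct law, and $X_i'$ has law $\mu_i$ given all of them. By Jensen's inequality, the left side of (10) is at most $\mathbb E\sup_f\Xi_f$, where
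$$\Xi_f=\sum_{i\in\mathcal I}\{r_f(X_i')/4-\ell_f(O_i)\}.$$

*Step 2: the exponential moment.* Condition on the array and on everything generated before time $i$. Then $X_i$ is uniform on a known pair, and $\bar r=\{r_f(X_i)+r_f(X_i')\}/2$ is known. By (3), $r_f\ge0$, so $r_f(X_i')/4\le\bar r/2$. Take $\lambda=1/(2\Lambda)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, condition (3) gives
$$\mathbb E\big[e^{\lambda\{r_f(X_i')/4-\ell_f(O_i)\}}\mid\cdots\big]\le e^{\lambda\bar r/2}(1-\lambda\bar r+\lambda^2\Lambda\bar r)=e^{\lambda\bar r/2}(1-\lambda\bar r/2)\le1.$$
Hence $\mathbb E[e^{\lambda\Xi_f}\mid\text{array}]\le1$. For any finite $\mathcal G\subset\mathcal F$ determined by the array, Jensen's inequality now gives
$$\mathbb E\big[\max_{g\in\mathcal G}\Xi_g\mid\text{array}\big]\le2\Lambda\log|\mathcal G|.$$

*Step 3: the net.* Let $n=2\lceil2L\log N\rceil$. Take $\mathcal G$ from Lemma B.1, applied to all $W_{ij}$ with $j\le n$, so that $\log|\mathcal G|\le C|\mathcal A|h$. If all the pairs lie among these points, then $\sup_f\Xi_f-\max_g\Xi_g\le5\mathcal B/4$.

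Otherwise, in some row, one half of the first $n$ entries contains no accepted point. This has probability at most $2N(1-1/L)^{n/2}\le2/N$, and the difference never exceeds $5\mathcal BN/2$. The expected difference is therefore at most $7\mathcal B$, which proves (10). ∎

### A.2 Proof of Lemma 2

Put $j(t)=\#\{k:z_k\le t\}$. Since $z$ is ordered, (1) gives
$$\rho(z,H)-\rho(\mathcal B\mathbf 1,H)=\int_{-\mathcal B}^{\mathcal B}\sum_{k\le j(t)}\frac{\tau_k-H(t)}K\,dt.$$
The sum telescopes, because
$$\frac{\tau_k-H}K=\kappa\Big(\frac{k+1/2}{K+1}-H\Big)^2-\kappa\Big(\frac{k-1/2}{K+1}-H\Big)^2.$$
This proves (4).

Write $G=G_{f(x)}$ and $F=F_x$. Then
$$\ell_f=\kappa\langle G-F,\,G+F-2H\rangle,\qquad r_f(x)=\kappa\|G-F\|^2.$$
The functions $G,F,H$ take values in $[0,1]$. Hence $|\ell_f|\le2\mathcal B$ by the definition of $\ell_f$, and $\ell_f^2\le8\mathcal B\,r_f$ by Cauchy–Schwarz.

Since $q_k(x)\le t$ if and only if $\tau_k\le F(t)$, we have $|G_{q(x)}-F|\le1/\{2(K+1)\}$. Thus $r_f-e_f=\kappa\|G_{q(x)}-F\|^2$ lies in $[0,\mathcal B/(4K^2)]$.

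Finally,
$$\mathcal B-\int_{-\mathcal B}^{\mathcal B}G=\frac1{K+1}\sum_kf_k(x),\qquad\mathcal B-\int_{-\mathcal B}^{\mathcal B}F=\int[y]_{\mathcal B}\,dF(y).$$
These differ by at most $\sqrt{2\mathcal B}\,\|G-F\|\le2\sqrt{\mathcal Br_f(x)}$. Replacing $K+1$ by $K$ costs at most $\mathcal B/K$. ∎

### A.3 Proof of Lemma 3

If $K\epsilon\ge\mathcal B$, any constant member of $\mathcal F$ works. So let $\mathcal B'=\mathcal B-K\epsilon>0$.

*Step 1: ordering.* Take networks $\hat q_k$ from Fact 1. The sets $\Omega_\delta$ decrease to the empty set as $\delta\downarrow0$, so we may assume $\mu(\Omega_\delta)\le\zeta/2$. Let $u_k$ be $\hat q_k+2k\epsilon$ clipped to $[-\mathcal B',\mathcal B']$. Off $\Omega_\delta$, the vector $u$ is ordered and $\|u-q\|_\infty\le4K\epsilon$. Put
$$w=\sum_{k\ge2}(u_{k-1}-u_k)_+,\qquad\Delta_k=(u_k-u_{k-1}-w)_+,\qquad z_k=u_1+\sum_{j=2}^k\Delta_j.$$
Then $\sum_k\Delta_k\le\big(\sum_k(u_k-u_{k-1})_+-w\big)_+=(u_K-u_1)_+$. So $z$ is ordered and lies in $[-\mathcal B',\mathcal B']^K$ everywhere, and $z=u$ off $\Omega_\delta$.

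*Step 2: inverting $\sigma$.* Let $n=(UV)^{2b}$ and $I=4bV$. Choose $T\in(n,2n)$ so that no $e^{-rT}$ with rational $r\in(0,1)$ is an atom of any $\Delta_k$ under $\mu$. This excludes only countably many $T$. Put $\lambda_i=T(2U)^{-i}$. Since $(2U)^V\ge UV$, both $e^{-T}$ and $\lambda_I$ are at most $2/n\le\epsilon$.

For $i=1,\dots,I$, cut $[e^{-\lambda_{i-1}},1]$ into the pieces $[e^{-(l+1)\lambda_i},e^{-l\lambda_i}]$, $0\le l<2U$. On piece $l$, set
$$\chi_i(y)=-l\lambda_i,\qquad\phi_i(y)=ye^{l\lambda_i}\in[e^{-\lambda_i},1].$$
Replace each jump of these functions by a short linear ramp on its higher side. This only lowers the functions, and it keeps $\phi_i$ in $[e^{-\lambda_i},1]$. Therefore
$$\log y\ge\chi_i(y)+\log\phi_i(y),\quad\text{with equality off the ramps.}$$

For $\Delta\ge0$, let $y_0$ be $\Delta$ clipped to $[e^{-T},1]$, let $y_i=\phi_i(y_{i-1})$, and set
$$\psi(\Delta)=(\Delta-1)_++\sum_{i=1}^I\chi_i(y_{i-1})-\lambda_I.$$
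We have $\sigma^{-1}(\Delta\vee e^{-T})=(\Delta-1)_++\log y_0$ and $-\lambda_I\le\log y_I\le0$. Telescoping gives $\psi(\Delta)\le\sigma^{-1}(\Delta\vee e^{-T})$, with a deficit of at most $\lambda_I$ if no ramp is met. Since $\sigma$ is increasing and 1-Lipschitz,
$$\sigma(\psi(\Delta))\le\Delta+\epsilon\ \text{ always},\qquad\sigma(\psi(\Delta))\ge\Delta-\epsilon\ \text{ if no ramp is met}.$$
The recursion without ramps hits a cut only if $\Delta=e^{-rT}$ for a rational $r\in(0,1)$. So for short enough ramps, the $\mu$-probability that some $\Delta_k$ meets one is at most $\zeta/2$.

*Step 3: assembly.* Set $v=K^{-1}\sum_kz_k$ and $g_j=\psi(\Delta_j)$. By (2),
$$f_k-z_k=\sum_{j\ge2}a_{kj}\{\sigma(g_j)-\Delta_j\}.$$
The signs of $a_{1j}$ and $a_{Kj}$ give $f_1\ge z_1-K\epsilon\ge-\mathcal B$ and $f_K\le z_K+K\epsilon\le\mathcal B$ everywhere. Outside a set of measure at most $\zeta$, we have $\|f-q\|_\infty\le K\epsilon+4K\epsilon$.

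It remains to check the size. Step 1 adds three layers of width $2K$ to the $K$ parallel networks. Each of $\chi_i,\phi_i$ has $4U-2$ kinks and needs $4U-1$ neurons. With two more neurons carrying $(\Delta-1)_+$ and the running sum, $\psi$ takes $I+1$ layers of width $8U$. One further neuron carries $v+\mathcal B$. The added depth is $4bV+4\le3b^2V\lceil\log_28V\rceil$, so the network fits within (6). ∎

### A.4 Proof of Theorem 1

Apply Assumption 3 to the function with coordinates $q_k+(f_k-q_k)1\{|f_k-q_k|\le\delta_0\}$. For the remaining part, use the Lipschitz bound together with $|u|\le u^2/\delta_0$ for $|u|>\delta_0$. This gives $\mathcal R(f)\le c_2\,\mathbb E\|f(X)-q(X)\|_\infty^2$ for all $f\in\mathcal F$. Lemma 3 with $\zeta\to0$ then yields $\inf_{\mathcal F}\mathcal R\le25c_2K^2\epsilon^2$.

(i) Take $\rho_0=\rho(q(X),H)$, so that $r_f=e_f$. For $|t|\le2\mathcal B$, Assumption 4 and monotonicity give
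$$|F_x(q_k+t)-\tau_k|\ge c_1\min\{|t|,\delta_1\}\ge2|t|/\Lambda.$$
By (1), $\Lambda e_f\ge K^{-1}\sum_k(f_k-q_k)^2\ge\ell_f^2$. Also $c_1\delta_1\le1$, so $\Lambda\ge2\mathcal B$. Thus (3) holds and Lemma 1 gives the claim.

(ii) Apply Lemma 1 to the loss of Lemma 2, and use the first part of (5). ∎

### A.5 Proof of Theorem 2

*Step 1: one iteration.* Condition on the earlier batches and put $\eta_m=Q_m-\mathcal TQ_{m-1}$. Given $X=x$, let $Y=R+\gamma Z_k^{(m-1)}(S',\pi_{m-1}(S'))$, with $k$ drawn uniformly. Then $Y$ has distribution function $F_x$ and mean $\mathcal TQ_{m-1}(x)$.

Since $q_1,q_K\in[-\mathcal B,\mathcal B]$, we have $\mathbb P(|Y|>\mathcal B)\le2/K$. Since $|Y|\le|R|+\mathcal B$, Hölder's inequality gives
$$\mathbb E\big|Y-[Y]_{\mathcal B}\big|\le\mathbb E\big[|R|\,1\{|Y|>\mathcal B\}\big]\le2C_{p,R}K^{-(p-1)/p}.$$
Hence, by (5),
$$|\eta_m|\le2\sqrt{\mathcal B\,r_{Z^{(m)}}}+\mathcal B/K+2C_{p,R}K^{-(p-1)/p}.$$

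Apply Lemma 3 for each action, with $\mu$ the state marginal of $\mathbb E\bar\mu_m$, and let $\zeta\to0$. As $e_f\le\|f-q\|_\infty$, Lemmas 1 and 2 give
$$\mathbb E\int r_{Z^{(m)}}\,d\bar\mu_m\le20K\epsilon+\mathcal B/K^2+C\mathcal B|\mathcal A|h/N.$$
The last two displays show that $\mathbb E\int\eta_m^2\,d\bar\mu_m\le\mathcal E^2$.

*Step 2: propagation.* Put $\|u\|_t=\sup_{\lambda\in\mathcal P_t}\int|u|\,d\lambda$ and $D_m=|Q_m-Q^*|$. Since $Q^*=\mathcal TQ^*$,
$$D_m(x)\le|\eta_m(x)|+\gamma\,\mathbb E\big[\max_aD_{m-1}(S',a)\mid x\big].$$
The maximizing action defines a policy, so $\|D_m\|_t\le\|\eta_m\|_t+\gamma\|D_{m-1}\|_{t+1}$.

Telescoping along a trajectory of $\pi_M$ gives
$$J(\pi^*)-J(\pi_M)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi_M}\big[\max_aQ^*(S_t,a)-Q^*(S_t,A_t)\big].$$
Since $\pi_M$ is greedy for $Q_M$, the bracket is at most $2\max_aD_M(S_t,a)$. Unrolling the recursion, we obtain
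$$J(\pi^*)-J(\pi_M)\le2\sum_{t\ge0}\sum_{m=1}^M\gamma^{t+M-m}\|\eta_m\|_{t+M-m}+\frac{2\gamma^M}{1-\gamma}\|D_0\|_\infty.$$
By Cauchy–Schwarz, $\mathbb E\|\eta_m\|_t\le\Gamma_{t,m}\,\mathcal E$. This proves (7).

*Step 3: the three-term form.* For $x\ge0$ and $j\ge1$ we have $x\le K^{-1}+K^{j-1}x^j$. Apply this to the first two terms of $\mathcal E/\mathcal B$, with $j=4$ and $j=2$ respectively. For a narrow network the result is
$$\mathcal E\le C'\mathcal BK^5\Big\{V^{-4\beta/d}+|\mathcal A|(\log LN)^4\frac{V^2}N\Big\}+\frac{5\mathcal B}K+\frac{2C_{p,R}}{K^{(p-1)/p}}.\tag{11}$$
Substituting $V$ and using $\|Q^*\|_\infty\le C_{p,R}/(1-\gamma)$ gives (8). ∎

### A.6 Proofs of Propositions 1 and 2

If two laws are within $1/2$ in total variation, every test between them has average error at least $1/4$. By Pinsker's inequality, this applies whenever their Kullback–Leibler divergence is at most $1/2$.

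*Proposition 1.* Let $\eta=1/(3\sqrt N)$. Under $P_\pm$, give $Y$ the density $(1\pm\eta)/2$ on $[1,2]$ and $(1\mp\eta)/2$ on $[-2,-1]$. The divergence between the two samples is
$$N\eta\log\frac{1+\eta}{1-\eta}\le3N\eta^2\le\frac12.$$
By (1), a prediction $\hat f(x)\le0$ has conditional excess risk at least $\eta/2$ under $P_+$. So does a prediction $\hat f(x)>0$ under $P_-$. For each $x$, the sign of $\hat f(x)$ is a test. The two expected excess risks therefore average at least $\eta/8$. ∎

*Proposition 2.* Divide the cube into $n^d$ cells, indexed by $j\in\{0,\dots,n-1\}^d$. For signs $\omega_j=\pm1$, put
$$\theta_\omega(s)=n^{-\beta}\sum_j\omega_j\,\varphi(ns-j).$$
Here $\varphi\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)^d$. It is scaled so that $\int\varphi^2\le1/4$ and $\theta_\omega\in\mathcal H^\beta(1)$ for all $n$ and $\omega$.

Flipping one sign changes the law of the data by at most $1/2$ in total variation, for the following choices of $n$.

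- In (a), take $n=\lceil(NM)^{1/(2\beta+d)}\rceil$. The divergence is $2NMn^{-2\beta-d}\int\varphi^2\le1/2$.
- In (b), take $n=\lceil(2M)^{1/d}\rceil$. The affected cell is visited with probability at most $1/2$.

Averaged over $\omega$, the learned policy therefore takes the action $-\omega_j$ at each state of cell $j$ with probability at least $1/4$. Such an error costs $2|\theta_\omega(s)|$, and actions do not affect transitions. The average regret is thus at least $\frac12n^{-\beta}\int\varphi$. ∎

## B Supporting Results

**Fact 1** (Jiao et al., 2023, Theorem 3.3). *Let $q\in\mathcal H^\beta(\mathcal B)$, $n=\lceil(UV)^{2/d}\rceil$ and $0<\delta\le1/(3n)$. Let $\Omega_\delta$ be the set of points with some coordinate in $\bigcup_{0<i<n}(i/n-\delta,\,i/n)$. There is a ReLU network $\hat q$ of width $38b^2d^{\,b}U\lceil\log_28U\rceil$ and depth $21b^2V\lceil\log_28V\rceil$ such that $|\hat q-q|\le\epsilon$ on $[0,1]^d\setminus\Omega_\delta$.*

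**Fact 2** (Bartlett et al., 2019, main upper bound). *Consider a scalar ReLU architecture with $P$ parameters and $D$ layers, with connections allowed from any earlier layer. The sets on which its output is positive have VC dimension at most $CPD\log P$. By Sauer's lemma, they induce at most $(m+1)^{CPD\log P}$ patterns on $m$ inputs.*

**Lemma B.1.** *For any $n$ points of $\mathcal X$ there is a set $\mathcal G\subset\mathcal F$ with*
$$\log|\mathcal G|\le C|\mathcal A|\,\mathcal S\mathcal D\log(\mathcal S)\log(nN)$$
*such that every $f\in\mathcal F$ is within $\mathcal B/N$ of some member of $\mathcal G$, in every coordinate and at all these points.*

*Proof.* Taking products over actions, we may assume $|\mathcal A|=1$. Each of $v,\sigma(g_2),\dots,\sigma(g_K)$ lies in a fixed interval of length $2\mathcal B$. Divide these intervals into $2KN$ equal cells. Call two networks equivalent if all their cells agree at the $n$ points, and let $\mathcal G$ contain one network from each class. By (2), equivalent networks differ by at most $\mathcal B/N$ at these points.

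Write $o=(v,g_2,\dots,g_K)$. As $\sigma$ is increasing, a class is determined by at most $2nK^2N$ comparisons of the form $o_j(x)>t$. For the finitely many members of $\mathcal G$, such a comparison is equivalent to
$$\sum_l\big(o_l(x)-t_l\big)_+>0,$$
where $t_j=t$ and the other $t_l$ are sufficiently large. The left side is a ReLU network in $(x,t_1,\dots,t_K)$ with $O(\mathcal S)$ parameters and $\mathcal D+2$ layers. Fact 2 and $K\le N$ give the bound. ∎

To make $\mathcal G$ measurable in Section A.1, replace $\mathcal F$ by a countable subset that is dense in the uniform norm, and take the first member of each class. This does not change the suprema in that section.
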